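\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amssymb,amsmath,dsfont}
\usepackage{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{A parity proof of the error bound for approximate quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Paini and Kalev that measuring each qubit along a uniformly random direction, on $M$ copies of an $N$--qubit state, estimates any observable $O$ with statistical error at most $\Vert O\Vert/\sqrt M$, for an explicit seminorm independent of $N$. We multiply the estimator by the product of all the measured signs. Its square is unchanged, but it becomes the measured value of an operator that is linear in each direction. The bound then follows from Pythagoras' theorem and the triangle inequality. The correlations between estimators of different Pauli monomials, on which earlier proofs rest, are never calculated. The argument also shows that the bound holds for every joint distribution of directions for which the estimator is unbiased.
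\end{abstract}

\maketitle

\section{Introduction}

A density matrix of $N$ qubits has exponentially many entries, but predicting an expectation value need not require learning them. Paini and Kalev~\cite{PK} proved that it suffices to measure every qubit along a random direction and to average a simple function of the results. The variance of this function is at most the square of a seminorm of the observable, whatever the state and the number of qubits. This is the main theorem of~\cite{PK} and of its later version~\cite{PKPR}, and it is an early result on what are now called classical shadows.

Several derivations of this variance are available. In~\cite{PK}, unbiasedness comes from group--theoretic tomography~\cite{DMP}, and the variance from a formula for the correlation between the estimators of two Pauli monomials. To obtain it, one divides the qubits according to the overlap of the monomials, integrates out one group and recognises what remains as the mean of a third estimator. Huang, Kueng and Preskill~\cite[Lemma 4]{HKP} reach the same formula by cases on each qubit, using moments of random unitaries up to the third. The simplest derivation we know is that of Hadfield, Bravyi, Raymond and Mezzacapo~\cite[Lemma 1]{HBRM}; see~\cite{Zambrano,Hayashi} for recent treatments. It concerns measurements along $x$, $y$ and $z$ only, and uses the fact that the estimators of two incompatible monomials are never both different from zero. This fails for directions drawn from the sphere, so a further step, such as a comparison of third moments, is needed to recover the theorem of~\cite{PK}. All these arguments examine the measurement statistics one pair of monomials at a time, and one may ask whether that is necessary. We show that it is not.

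Our starting point is that an estimator can be multiplied by any sign, even one that depends on the results, without changing its square. With the right sign, the whole estimator corresponds to a multilinear function of the directions, and the mean square of such a function can be read off from its coefficients. To our knowledge, this use of the sign is new. The other two ingredients are known. Tran \emph{et al.}~\cite[Eq.~(5)]{Tran} used the mean square of a multilinear function of random directions for $N$--qubit correlation functions. The rewriting of the seminorm as a sum of squares comes from the analysis of local observables in~\cite{HKP}, and appears with absolute values in~\cite[Eqs.~(E39)--(E40)]{BHRK}. We prove everything we use, and the complete proof consists of Appendices~\ref{app one} and~\ref{app N}.

\medskip

The only physical input is the Born rule. Let $n=(\vec n_1,\ldots,\vec n_N)$ be random unit vectors, and measure $\vec\sigma\cdot\vec n_k$ on qubit $k$ of a state $\rho$, where $\vec\sigma=(\sigma_1,\sigma_2,\sigma_3)$ are the Pauli operators. Given $n$, the results $m=(m_1,\ldots,m_N)\in\{\pm1\}^N$ have probability $\bra{m,n}\rho\ket{m,n}$, with $\ket{m,n}$ the corresponding product eigenvector. Therefore, for any Hermitian operator $A(n)$ diagonal in this basis,
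\begin{align}
A(n)\ket{m,n}=X(m,n)\ket{m,n}\ \text{ for all } m
\quad\Longrightarrow\quad
\E[X]=\tr\big[\rho\,\E[A(n)]\big]. \label{born}
\end{align}
We then call $X$ the measured value of $A(n)$.

\section{SU(2) tomography} \label{tomography}

\subsection{One qubit}

Let $\vec n$ be uniform on the unit sphere and let $m=\pm1$ be the result of measuring $\vec\sigma\cdot\vec n$. With $\sigma_0=\id$ and $\alpha=1,2,3$, the estimators of~\cite{PK} are
\begin{align}
R_1[\sigma_0]=1,\qquad R_1[\sigma_\alpha]=3\,m\,n_\alpha, \label{R1}
\end{align}
that is, $R_1[O]=\tr[O\,K_1]$ with kernel $K_1=\frac12(\id+3m\,\vec\sigma\cdot\vec n)$. We check in Appendix~\ref{app one} that they are the measured values of
\begin{align}
q_0(\vec n)=\id,\qquad q_\alpha(\vec n)=3\,n_\alpha\,\vec\sigma\cdot\vec n, \label{q}
\end{align}
and that, after multiplication by $m$, they are the measured values of
\begin{align}
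f_0(\vec n)=\vec\sigma\cdot\vec n,\qquad f_\alpha(\vec n)=3\,n_\alpha\,\id. \label{f}
\end{align}
The operators (\ref{q}) have degrees zero and two in $\vec n$. The operators (\ref{f}) are \emph{all linear} in $\vec n$. This is what will allow us to treat monomials with different supports together.

\subsection{\boldmath{$N$} qubits}

Let $\vec n_1,\ldots,\vec n_N$ be independent and uniform. An observable and its estimator are
\begin{align}
O=\sum_i a_i\,\sigma_{i_1}\otimes\cdots\otimes\sigma_{i_N},\qquad
R[O]=\sum_i a_i\prod_{k=1}^N R_1[\sigma_{i_k}](m_k,\vec n_k), \label{R}
\end{align}
with $i\in\{0,1,2,3\}^N$ and $a_i$ real. Let $r_i$ be the number of nonzero entries of $i$, and $r_{ij}$ the number of positions at which both $i$ and $j$ are nonzero. Put $\Delta_{ij}=1$ if $i$ and $j$ agree at all these $r_{ij}$ positions, and $\Delta_{ij}=0$ otherwise. Writing $0$ for the zero string, define
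\begin{align}
\Vert O\Vert^2=\sum_{i,j\neq0}3^{r_{ij}}\Delta_{ij}\,|a_i||a_j|. \label{seminorm}
\end{align}
The theorem of Paini and Kalev is the following: \emph{$\Vert\cdot\Vert$ is a seminorm and, for every $N$, every state $\rho$ and every observable $O$,}
\begin{align}
\E\big[R[O]\big]=\tr[\rho\,O],\qquad \var(R[O])\leqslant\Vert O\Vert^2. \label{theorem}
\end{align}

We prove it in Appendix~\ref{app N}, by multiplying $R[O]$ by the parity $w=m_1\cdots m_N$. The parity runs over all the qubits, including those on which a given monomial acts trivially. The product $w\,R[O]$ is the measured value of
\begin{align}
F(n)=\sum_i a_i\,f_{i_1}(\vec n_1)\otimes\cdots\otimes f_{i_N}(\vec n_N), \label{F}
\end{align}
which is linear in each $\vec n_k$. It is thus a combination of the functions
\begin{align}
n^b=\prod_{k=1}^N(\vec n_k)_{b_k},\qquad b\in\{1,2,3\}^N. \label{monomials}
\end{align}
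These functions are orthogonal, so the mean of $F(n)^2$ has no cross terms. Bounding each coefficient by the triangle inequality gives exactly (\ref{seminorm}).

The order of the two steps matters. If the triangle inequality were applied directly to (\ref{R}), then already for $O=\sigma_1+\sigma_2$ on one qubit we would obtain $6+18\,\E|n_1n_2|$, which exceeds $\Vert O\Vert^2=6$. The parity lets orthogonality remove the cross terms before any absolute value is taken.

\section{The approximate quantum state}

An approximate quantum state~\cite{PK} is a list ${\cal S}=(s_1,\ldots,s_M)$ of records $(m,n)$, called snapshots, obtained independently from $M$ copies of $\rho$. It assigns to an observable the value
\begin{align}
\langle O\rangle_{\cal S}=\frac1M\sum_{l=1}^M R[O](s_l).
\end{align}
The summands are independent and identically distributed, so (\ref{theorem}) gives, for every $M$,
\begin{align}
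\E\big[\langle O\rangle_{\cal S}\big]=\tr[\rho\,O],\qquad
\sqrt{\var(\langle O\rangle_{\cal S})}\leqslant\frac{\Vert O\Vert}{\sqrt M}. \label{error}
\end{align}
They are also bounded, so the error is asymptotically normal by the central limit theorem. Replacing $O$ by $O\otimes\id$ only appends zeros to the strings $i$ and leaves (\ref{seminorm}) unchanged. The precision guaranteed for a given physical observable is therefore independent of $N$.

\section{Is the uniform distribution special?} \label{special}

It is not. Keep the estimator (\ref{R}), but draw $n$ from an arbitrary joint distribution, possibly with correlations between the qubits. We show in Appendix~\ref{app other} that $R[O]$ is unbiased for all $O$ and $\rho$ if and only if
\begin{align}
\E\big[n^b\,n^{b'}\big]=3^{-N}\delta_{bb'}\qquad\text{for all } b,b'\in\{1,2,3\}^N, \label{orthogonality}
\end{align}
and that its variance is then the same as for independent uniform directions. In other words, the first assertion of (\ref{theorem}) implies the second.

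Condition (\ref{orthogonality}) holds when the directions are drawn independently and uniformly from the three coordinate axes, so the bound for random Pauli measurements is included. By successive conditioning, it also holds when each $\vec n_k$ is drawn uniformly from an orthonormal triple that depends on $\vec n_1,\ldots,\vec n_{k-1}$.

\section{Conclusions and outlook}

We have proved the error bound of~\cite{PK} with the same measurements, estimator and seminorm, for all states and observables. The central lemma of the earlier proofs, the correlation formula for two Pauli monomials, has been replaced by the identity $w^2=1$. With it go the division of the measurement statistics into cases, the marginal distributions, the products of Pauli monomials and the moments of random unitaries. Only the second moment of a random unit vector is evaluated. The bound arrives as a sum of squares, which also shows why (\ref{seminorm}) is a seminorm. Our argument does not address the approximate use in~\cite{PK} of a smaller seminorm for typical states.

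The proof relies on a property of qubits: each measured operator is linear in its setting and squares to the identity. Real unit combinations of Majorana operators share this property, and it would be interesting to know whether a similar sign simplifies the analysis of fermionic estimators.

\appendix

\section{One qubit} \label{app one}

A uniform unit vector satisfies
\begin{align}
\E[n_\alpha n_\beta]=\tfrac13\,\delta_{\alpha\beta}, \label{sphere}
\end{align}
because the off--diagonal averages vanish by reflection, while the diagonal ones are equal and sum to 1. Hence $\E[q_\mu(\vec n)]=\sigma_\mu$ for $\mu=0,1,2,3$.

On $\ket{m,\vec n}$ the operator $\vec\sigma\cdot\vec n$ acts as the number $m$. So $q_\mu(\vec n)$ acts as $R_1[\sigma_\mu]$ and, since $m^2=1$, $f_\mu(\vec n)$ acts as $m\,R_1[\sigma_\mu]$.

\section{\boldmath{$N$} qubits} \label{app N}

\emph{The mean.} The estimator $R[O]$ is the measured value of $Q(n)=\sum_ia_i\bigotimes_kq_{i_k}(\vec n_k)$. The directions are independent, so $\E[Q(n)]=O$, and (\ref{born}) gives $\E[R[O]]=\tr[\rho\,O]$.

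\medskip

\emph{The variance.} We may assume $a_0=0$, since this term only adds a constant to $R[O]$ and does not enter $\Vert O\Vert$. The operator $F(n)$ of (\ref{F}) has measured value $w\,R[O]$, so $F(n)^2$ has measured value $R[O]^2$. By linearity in each direction,
\begin{align}
F(n)=\sum_{b\in\{1,2,3\}^N}n^b\,F_b,\qquad F_b=F(\vec e_{b_1},\ldots,\vec e_{b_N}), \label{expansion}
\end{align}
where $\vec e_1,\vec e_2,\vec e_3$ are the coordinate vectors. The functions $n^b$ satisfy the orthogonality relation (\ref{orthogonality}), by (\ref{sphere}) and independence.

Write $i\preceq b$ if $i_k\in\{0,b_k\}$ for every $k$. Since $f_0(\vec e_\beta)=\sigma_\beta$ and $f_\alpha(\vec e_\beta)=3\,\delta_{\alpha\beta}\id$, the term $i$ of $F_b$ has operator norm $3^{r_i}|a_i|$ if $i\preceq b$, and vanishes otherwise. The Born rule, orthogonality and the triangle inequality now give
\begin{align}
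\var(R[O])\leqslant\E\big[R[O]^2\big]
=\tr\big[\rho\,\E[F(n)^2]\big]
=\frac1{3^N}\sum_b\tr\big[\rho\,F_b^2\big]
\leqslant\frac1{3^N}\sum_b\bigg(\sum_{0\neq i\preceq b}3^{r_i}|a_i|\bigg)^{\!2}. \label{chain}
\end{align}

\emph{The seminorm.} The last expression in (\ref{chain}) equals $\Vert O\Vert^2$. Indeed, the conditions $i\preceq b$ and $j\preceq b$ are contradictory if $\Delta_{ij}=0$, and otherwise fix $r_i+r_j-r_{ij}$ entries of $b$. The coefficient of $|a_i||a_j|$ is thus
\begin{align}
3^{r_i+r_j}\,\Delta_{ij}\,3^{-(r_i+r_j-r_{ij})}=3^{r_{ij}}\Delta_{ij}.
\end{align}
In particular, $\Vert O\Vert$ is the Euclidean length of a vector whose entries are seminorms of $O$, and so is itself a seminorm. This completes the proof of the theorem. \hfill$\square$

\section{Other distributions of the directions} \label{app other}

We prove the statement of Section~\ref{special}, which is not needed for the theorem. Put $\sigma_b=\sigma_{b_1}\otimes\cdots\otimes\sigma_{b_N}$ and
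\begin{align}
W(n)=\bigotimes_{k=1}^N\vec\sigma\cdot\vec n_k=\sum_b n^b\,\sigma_b.
\end{align}
Comparing (\ref{q}) with (\ref{f}) gives $Q(n)=W(n)F(n)$ for every $O$.

Suppose that (\ref{orthogonality}) holds. The expansion (\ref{expansion}) is valid for any $a_0$, so both $Q(n)$ and $F(n)^2$ are linear combinations of the products $n^bn^{b'}$, with fixed operator coefficients. Their averages are therefore the same as for independent uniform directions. By (\ref{born}), so are the first two moments of $R[O]$.

Conversely, suppose that $R[O]$ is unbiased for all $O$ and $\rho$. Then $\E[Q(n)]=O$ by (\ref{born}). For $O=\sigma_b$ we have $F(n)=3^Nn^b\,\id$, and hence
\begin{align}
\sigma_b=\E\big[W(n)F(n)\big]=3^N\sum_{b'}\E\big[n^b\,n^{b'}\big]\,\sigma_{b'}.
\end{align}
The operators $\sigma_{b'}$ are linearly independent, which gives (\ref{orthogonality}). \hfill$\square$

\end{document}
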